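# On the calibration of the midpoint rule for the convexity of a support

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delicado, Hernández and Lugosi (2014) decide whether a density on $\mathbb R^d$ has convex support from the distances between the sample and the midpoints of its pairs. They calibrate the rule by subsampling a companion statistic, which they expect to have the same asymptotic null distribution, and they leave the justification open. We answer this question, mostly in the negative. For every density bounded away from zero and infinity on a convex support, both statistics are asymptotically normal, and their asymptotic variances agree if and only if $d=1$. We construct densities on a ball for which the test rejects convexity with probability tending to one, for every subsample size tending to infinity. For $d\ge5$ a quadratic polynomial does this, and for $d\le4$ there are examples of every Hölder exponent below $d/4$. The exponent $d/4$ is sharp when the subsample size is proportional to the sample size. For $d\le3$, a modified test has asymptotically exact level above this exponent.

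**MSC subject classifications:** Primary 62G10; secondary 62G09, 60F05.

**Keywords and phrases:** Convex support, subsampling, $U$-statistics with random kernel, nearest neighbors, Besov smoothness.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $\mu$ on $\mathbb R^d$ with density $f$ and compact support $S$. We wish to test the null hypothesis that $S$ is convex. Write $M_{ij}=(X_i+X_j)/2$, and let $D_1(x)\le D_2(x)$ be the two smallest distances from $x$ to the observations. Define

$$U_n^{(1)}=\binom n2^{-1}\sum_{i<j}D_1(M_{ij})^d,\qquad U_n^{(2)}=\binom n2^{-1}\sum_{i<j}\big(D_2(M_{ij})^d-D_1(M_{ij})^d\big).$$

Delicado, Hernández and Lugosi (2014) prove that comparing $U_n^{(1)}$ with a slowly vanishing threshold gives the correct answer eventually almost surely. They assume that $f$ is bounded away from zero and infinity on $S$ and that $\partial S$ is a null set.

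To obtain a threshold from the data, they propose the following procedure. Put $V_n^{(k)}=nv_dU_n^{(k)}$, where $v_d$ is the volume of the unit ball. For $I\subset\{1,\dots,n\}$, let $V^{(k)}(I)$ be the same statistic computed from $(X_i)_{i\in I}$, with $|I|$ in place of $n$. Draw $B\ge2$ independent uniformly random subsets $I_1,\dots,I_B$ of size $m<n$. Let $\bar V$ and $s$ be the sample mean and standard deviation of the values $V^{(2)}(I_b)$. The proposed $p$-value is

$$p_n=1-\Phi(T_n),\qquad T_n=\frac{V_n^{(1)}-\bar V}{s},\tag{1}$$

where $\Phi$ is the standard normal distribution function. (If $s=0$, take $T_n=\pm\infty$ according to the sign of the numerator.)

The motivation is that, under convexity, the individual summands of the two statistics have the same exponential limit. The authors therefore expect the two statistics to have the same asymptotic distribution. They support this by simulations and leave open whether the approximation is valid. The purpose of this paper is to determine how far their consistency theorem can be extended in this direction.

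Aaron, Cholaquidis and Fraiman (2017) control the asymptotic level of a different convexity test, based on maximal spacings. Cholaquidis et al. (2022) obtain a limit law for an estimated measure of non-convexity by comparison with an ordinary $U$-statistic. Such a comparison does not give the null distribution of $U_n^{(1)}$, because the limiting kernel vanishes. We know of no earlier null limit law for either statistic.

Our normal approximation uses Poissonization and local dependence, as is customary for nearest neighbor functionals; see Penrose and Yukich (2001) and, for an early limit theorem of this kind, Bickel and Breiman (1983). The exponent $d/4$ is familiar from the estimation of integral functionals (Bickel and Ritov (1988); Birgé and Massart (1995)). A bias of order $n^{-2/d}$ also limits the Kozachenko–Leonenko entropy estimator (Delattre and Fournier (2017); Berrett, Samworth and Yuan (2019)).

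In Section 2 we find the null limit laws, with no smoothness assumption on $f$ or $S$. A geometric argument about two overlapping balls shows that the laws differ for every admissible density when $d\ge2$.

In Section 3 we construct convex supports that are rejected with probability tending to one. In Section 4 we characterize this breakdown for $d\le4$, among densities that are Lipschitz near the boundary, and repair the test for $d\le3$.

Finally, Section 5 shows that even with an exact threshold, $U_n^{(1)}$ misses an interior hole of probability $o(n^{-3/4})$.

## 2. The two statistics under the hypothesis of convexity

We work under the null hypothesis of Delicado, Hernández and Lugosi (2014).

**Assumption 1.** The support $S$ is convex, and $0<c\le f\le C<\infty$ on $S$.

We set $f=0$ outside $S$. The letters $K$ and $\kappa$ denote positive constants that may depend on $f$ and change from line to line.

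**Theorem 1.** *Under Assumption 1, for $k=1,2$,*

$$\sqrt n\,\big(V_n^{(k)}-\mathbb EV_n^{(k)}\big)\to N(0,\sigma_k^2)\quad\text{in distribution},$$

*where $\sigma_k>0$. If $d=1$ then $\sigma_2=\sigma_1$. If $d\ge2$ then $\sigma_2<\sigma_1$.*

**Remark 1.** Normal laws with different variances stay apart under all translations. Hence, for $d\ge2$ and every $f$ satisfying Assumption 1, the Kolmogorov distance between the laws of $U_n^{(1)}$ and $U_n^{(2)}$ has a positive lower limit.

The theorem follows from Propositions 1 and 2 below, which need some notation. Let $Q(x,t)$ be the closed ball with center $x$ and *volume* $t$, and let $t_0=v_d(\operatorname{diam}S)^d$. Shrinking $S$ towards $x$ shows that, for some $c_0\in(0,c]$,

$$c_0t\le\mu(Q(x,t))\le Ct\qquad(x\in S,\ t\le t_0).\tag{2}$$

The density of $M_{12}$ is $g(x)=2^d(f*f)(2x)$. It is bounded and continuous, positive in the interior of $S$, and zero outside $S$. Put

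$$\theta=\int_S\frac gf,\qquad h(x)=\mathbb E\,\frac1{f((x+X_1)/2)},\qquad\psi=2h-\theta .$$

With $\pi_1(a)=e^{-a}$ and $\pi_2(a)=ae^{-a}$, define, for real $m>0$,

$$\theta_k(m)=m\int g(x)\int_0^{t_0}\pi_k\big(m\mu(Q(x,t))\big)\,dt\,dx.\tag{3}$$

Let $O(a,b,y)=\operatorname{Vol}(Q(0,a)\cap Q(y,b))$ be the overlap of two balls, and set

$$W_j(a,b)=\int_{\mathbb R^d}O(a,b,y)^j\,dy,\qquad A_j^{kl}=\frac1{j!}\int_0^\infty\!\!\int_0^\infty\pi_k^{(j)}(a)\,\pi_l^{(j)}(b)\,W_j(a,b)\,da\,db.$$

The derivatives here are $\pi_1^{(j)}(a)=(-1)^je^{-a}$ and $\pi_2^{(j)}(a)=(-1)^j(a-j)e^{-a}$. Finally, for $0\le\lambda\le1$, let

$$\Sigma^{kl}(\lambda)=\lambda\int_S\Big(\psi-\frac g{f^2}\Big)^2f+\Big(\int_S\frac{g^2}{f^3}\Big)\sum_{j\ge2}\lambda^jA_j^{kl}.\tag{4}$$

The sum and the integrals converge absolutely, because the overlap is at most $(a+b)/2$ and vanishes for $y$ outside a set of volume $2^d(a+b)$.

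**Proposition 1** (Joint asymptotic normality). *Suppose that Assumption 1 holds, $B$ is fixed, $m\le n$, $m\to\infty$ and $m/n\to\lambda\in[0,1]$. Then the variables*

$$\sqrt m\,\big(V^{(k)}(I_b)-\theta_k(m)\big),\qquad k=1,2,\quad b=1,\dots,B,$$

*converge jointly in distribution, together with their first two moments, to centered Gaussian variables $Z_b^{(k)}$. The covariance of $Z_b^{(k)}$ and $Z_{b'}^{(l)}$ is $\Sigma^{kl}(1)$ if $b=b'$, and $\Sigma^{kl}(\lambda)$ otherwise.*

**Proof.** Let $x\in S$ and $a\le mt_0$. By (2), the probability that $Q(x,a/m)$ contains at most one point is bounded by $Ke^{-\kappa a}$. This holds both for a sample of size at least $m/2$ and for a Poisson process of intensity $m\mu$. The bound justifies each use of dominated convergence below.

*Step 1: truncation and the mean.* Let $L=K_0\log m$ with $K_0$ large, and let $t=L/m$. Fix $k$. For a finite index set $J$, let $N_J(Q)$ count the points $X_i$, $i\in J$, in $Q$, and put

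$$\xi_J(x)=\int_0^L\mathbb 1\{N_J(Q(x,a/m))=k-1\}\,da,\qquad F(J)=\int g\,\xi_J .$$

Thus $0\le\xi_J(x)\le L$, and $\xi_J(x)$ depends only on the points in $Q(x,t)$.

Take $I=\{1,\dots,m\}$. If $L$ were infinite, the average of $\xi_I(M_{ij})$ over all pairs would be exactly $V^{(k)}(I)$. By Minkowski's inequality, truncation changes this average by $O(m^{-2})$ in $L_2$.

Deleting $X_1$ and $X_2$ from the count changes $\xi_I(M_{12})$ with probability $O(t)$. Also, the binomial $(m-2,p)$ and Poisson $(mp)$ laws are within $mp^2+2p$ in total variation. It follows that

$$\mathbb EV^{(k)}(I)=\theta_k(m)+O(L^3/m).\tag{5}$$

*Step 2: separating the two roles of an observation.* We claim that

$$R=\binom m2^{-1}\sum_{i<j}\xi_I(M_{ij})-F(I)-\frac2m\sum_{i\in I}h(X_i)$$

has variance $o(1/m)$. Let $R'$ be obtained by deleting $X_1$ everywhere, without changing the normalizations. The inequality of Efron and Stein (1981) gives $\operatorname{Var}R\le m\,\mathbb E(R-R')^2$. With $\Delta=\xi_I-\xi_{I\setminus\{1\}}$ and $\Gamma_{ij}=\Delta(M_{ij})-\int g\Delta$, we have

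$$m(R-R')=\frac2{m-1}\sum_{j\ge2}\big(\xi_I(M_{1j})-h(X_1)\big)+\frac2{m-1}\sum_{2\le i<j}\Gamma_{ij}-2\int g\Delta.\tag{6}$$

We show that each of the three terms tends to zero in $L_2$. The last one does because $|\Delta|\le L\,\mathbb 1_{Q(X_1,t)}$.

For the first term, condition on $X_1,X_2,X_3$. Almost surely $M_{12}$ and $M_{13}$ are distinct Lebesgue points of $f$, different from these three observations. The counts in $Q(M_{12},a/m)$ and $Q(M_{13},b/m)$ therefore converge to independent Poisson variables. Since $\int\pi_k=1$, the conditional means of $\xi_I(M_{12})$ and $\xi_I(M_{12})\xi_I(M_{13})$ tend boundedly to $1/f(M_{12})$ and $1/(f(M_{12})f(M_{13}))$. Hence the product of two distinct summands has expectation tending to zero. The diagonal contributes $O(L^2/m)$.

For the second term, note that $|\Gamma_{ij}|\le L(\mathbb 1\{M_{ij}\in Q(X_1,t)\}+Kt)$. As $f$ is bounded,

$$\mathbb E\Gamma_{23}^2\le KL^2t,\qquad \mathbb E|\Gamma_{23}\Gamma_{24}|\le KL^2t^2 .$$

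If $\Delta$ is recomputed with $X_2,\dots,X_5$ deleted, then $\Gamma_{23}\Gamma_{45}$ has mean zero by independence. This deletion changes $\Delta$ only if one of the four points lies in $Q(X_1,2^dt)$. The same bound on $|\Gamma_{ij}|$ thus gives $|\mathbb E\Gamma_{23}\Gamma_{45}|\le KL^2t^3$. The second term of (6) therefore has second moment at most

$$KL^2(t+mt^2+m^2t^3)=O(L^5/m),$$

and the claim follows.

*Step 3: Poissonization.* Extend the sample to an infinite sequence. Let $(u_{b,i})$ be independent uniform variables on $[0,1]$, and let $N$ be an independent Poisson $(n)$ variable. Realize $I_b$ as the $m$ indices $i\le n$ with the smallest $u_{b,i}$, and put $J_b=\{i\le N:u_{b,i}\le m/n\}$. Every fixed $L_p$ norm of $|I_b\triangle J_b|$ is $O(\sqrt m)$. Since $F\le L$, we may neglect the event $|I_b\triangle J_b|>m^{2/3}$.

Consider fixed sets $J\subset J'$ whose sizes are within $m^{2/3}$ of $m$, and let $\ell=|J'\setminus J|$. Deleting one observation changes $F(J')-F(J)$ by at most $KLt$. Deleting $X_i$ with $i\in J$ has no effect unless one of the $\ell$ additional points lies in $Q(X_i,2^dt)$. By the Efron–Stein inequality,

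$$\operatorname{Var}\big(F(J')-F(J)\big)\le KL^2t^2(\ell+m\ell t)=o(1/m).$$

Adding one observation changes $\mathbb P\{N_J(Q)=k-1\}$ by $\mu(Q)\big(\mathbb P\{N_J(Q)=k-2\}-\mathbb P\{N_J(Q)=k-1\}\big)$. So $m$ times the change in $\mathbb EF(J)$ tends, uniformly over these sizes, to

$$\int g\int_0^\infty af\,\pi_k'(af)\,da\,dx=-\theta .$$

Applying both facts to $I_b\cap J_b\subset I_b$ and to $I_b\cap J_b\subset J_b$, we obtain

$$F(I_b)=F(J_b)+\theta\,(|J_b|-m)/m+o(m^{-1/2})\quad\text{in }L_2 .$$

Since $\mathbb Eh(X_1)=\theta$, the sums of $h(X_i)-\theta$ over $I_b$ and over $J_b$ differ by $O(m^{1/4})$ in $L_2$. Together with (5) and Step 2, this gives

$$V^{(k)}(I_b)-\theta_k(m)=Y_b^{(k)}-\mathbb EY_b^{(k)}+o(m^{-1/2})\quad\text{in }L_2,\tag{7}$$

where $Y_b^{(k)}=F(J_b)+m^{-1}\sum_{i\in J_b}\psi(X_i)$.

*Step 4: covariances.* The points indexed by $J_b$ form a Poisson process of intensity $m\mu$. Two different such processes share a part of intensity $(m^2/n)\mu$. We treat $b\ne b'$; for $b=b'$, replace $\lambda$ by $1$.

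Let $N_1,N_2$ be Poisson counts with means $\alpha_1,\alpha_2$, whose common part has mean $\alpha_0$. Their joint generating function is

$$\exp\{\alpha_1(z-1)+\alpha_2(w-1)+\alpha_0(z-1)(w-1)\}.$$

Expanding in $\alpha_0$ gives

$$\operatorname{Cov}\big(\mathbb 1\{N_1=k-1\},\mathbb 1\{N_2=l-1\}\big)=\sum_{j\ge1}\frac{\alpha_0^j}{j!}\,\pi_k^{(j)}(\alpha_1)\,\pi_l^{(j)}(\alpha_2).$$

Apply this to the balls $Q(x,a/m)$ and $Q(x+m^{-1/d}y,a'/m)$. At a Lebesgue point $x$, the means $\alpha_1,\alpha_2,\alpha_0$ tend to $af(x)$, $a'f(x)$ and $\lambda f(x)O(a,a',y)$. After rescaling $a,a',y$, we find that $m$ times the covariance of the two $F$ terms tends to

$$\Big(\int_S g^2/f^3\Big)\sum_{j\ge1}\lambda^jA_j^{kl}.$$

Here $A_1^{kl}=1$, because $W_1(a,a')=aa'$.

Similarly, the covariance of $\mathbb 1\{N_{J_b}(Q)=k-1\}$ and $\sum_{i\in J_{b'}}\psi(X_i)$ equals $\pi_k'(m\mu(Q))\,(m^2/n)\int_Q\psi\,d\mu$. So each mixed covariance, multiplied by $m$, tends to $-\lambda\int_S g\psi/f$. The two linear terms contribute $\lambda\int_S\psi^2f$. These limits add up to (4).

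*Step 5: normality.* We use a standard consequence of Stein's method (Ross (2011, Section 3)). A sum of centered variables is asymptotically normal if they have a dependency graph of bounded degree, the variance of the sum converges, and the sums of their third and fourth absolute moments tend to zero.

Partition space into cubes of volume $t$. A linear combination of the $\sqrt m\,(Y_b^{(k)}-\mathbb EY_b^{(k)})$ is a sum of $O(1/t)$ contributions, one for each cube. They have a dependency graph of bounded degree, and each has $L_4$ norm $O(L^2/\sqrt m)$. The criterion applies, and (7) completes the proof. $\square$

Taking $m=n$ gives the limits in Theorem 1, with $\sigma_k^2=\Sigma^{kk}(1)$. By (4), the sign of $\sigma_1^2-\sigma_2^2$ depends only on the dimension.

**Proposition 2** (Comparison of the variances). *For every $j\ge2$,*

$$A_j^{11}>0,\qquad A_j^{22}\ge\tfrac14(j-3)^2A_j^{11},\qquad A_j^{11}-2A_j^{12}+A_j^{22}\ge\tfrac14(j-1)^2A_j^{11}.\tag{8}$$

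*Moreover, $\sum_{j\ge2}(A_j^{11}-A_j^{22})$ is zero if $d=1$ and positive if $d\ge2$.*

**Proof.** Clearly $A_j^{11}>0$. Let $\mathbb E_j$ denote expectation under the density proportional to $e^{-a-b}W_j(a,b)$. The function $W_j$ is symmetric and homogeneous of degree $j+1$, so $a+b$ has the gamma distribution with shape $j+3$. Hence

$$\frac{A_j^{12}}{A_j^{11}}=\frac{3-j}2,\qquad\frac{A_j^{22}}{A_j^{11}}=\mathbb E_j(a-j)(b-j)=\frac{j^2-5j+12-\mathbb E_j(a-b)^2}4.\tag{9}$$

By Fubini's theorem, $W_j(a,b)=\int P_aP_b$, where

$$P_a(z_2,\dots,z_j)=\operatorname{Vol}\{x:\ 0,z_2,\dots,z_j\in Q(x,a)\}.$$

Thus $(A_j^{kl})_{k,l}$ is a Gram matrix, and (8) follows from (9) and the Cauchy–Schwarz inequality. The comparison rests on two geometric claims.

*Claim 1: $\mathbb E_j(a-b)^2\ge4$, with equality if and only if $d=1$.*

The derivative $\partial_aO(a,b,y)$ is the fraction of the sphere $\partial Q(0,a)$ that lies in $Q(y,b)$. By rotation invariance, after integration over $y$ we may replace this average over the sphere by a single point of it. Moving that point to the origin gives

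$$\partial_aW_j(a,b)=j\int_{Q(0,b)}\operatorname{Vol}\big(Q_a\cap Q(y,b)\big)^{j-1}dy,$$

where $Q_a$ is the ball of volume $a$ in the half-space $\{x_1\ge0\}$ whose boundary passes through the origin. In particular, $W_j$ is continuously differentiable.

The balls $Q_a$ are nested, so $W_j$ is convex in $a$. If $d\ge2$ it is strictly convex, because for $a'>a$ the set $Q_{a'}\setminus Q_a$ has positive volume in every neighborhood of the origin. If $d=1$ it is affine for $a\ge b$.

Under $\mathbb E_j$, the variable $\delta=|a-b|$ has density proportional to $e^{-\delta}H(\delta)$, where

$$H(\delta)=\int_0^\infty e^{-2b}W_j(b+\delta,b)\,db$$

is convex. By symmetry and integration by parts,

$$H'(0)=\frac12\int_0^\infty e^{-2b}\frac d{db}W_j(b,b)\,db=H(0).$$

Therefore $H(\delta)\le H(0)+\delta H'(\delta)\le(1+\delta)H'(\delta)$. So $H(\delta)/(1+\delta)$ is strictly increasing if $d\ge2$, and constant if $d=1$. The density $\frac12(1+\delta)e^{-\delta}$ has second moment $4$, and Claim 1 follows.

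*Claim 2: $2^jA_j^{11}$ is nonincreasing in $j$, and constant if $d=1$.*

For $p,q,u>0$, let $\rho(p,q,u)$ be the distance between the centers at which balls of volumes $p+u$ and $q+u$ have overlap $u$. Integrating over the level sets of the overlap gives

$$W_j(a,b)=\int_0^{\min(a,b)}ju^{j-1}v_d\,\rho(a-u,b-u,u)^d\,du.$$

Consequently,

$$2^jA_j^{11}=v_d\,\mathbb E\,\rho(p,q,u_j)^d,$$

where $p$ and $q$ are standard exponential, $u_j$ is gamma with shape $j$ and rate $2$, and the three are independent. The variables $u_j$ increase stochastically with $j$, so it suffices to study $\rho$ as a function of $u$.

For $d\ge2$, the part of each sphere inside the other ball is a cap. The angular radii of the two caps are two angles of the triangle formed by the centers and a point on both spheres. Their sum is less than $\pi$, whence $\partial_aO+\partial_bO<1$. For $d=1$, both derivatives equal $1/2$. Since $\partial_\rho O<0$, implicit differentiation gives

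$$\partial_u\rho=\frac{1-\partial_aO-\partial_bO}{\partial_\rho O}\le0,$$

with equality if $d=1$. This proves Claim 2.

We now use (9) and Claim 1, and then Claim 2 together with the change of sign at $j=4$:

$$\sum_{j\ge2}(A_j^{11}-A_j^{22})\ \ge\ \frac14\sum_{j\ge2}(j-1)(4-j)A_j^{11}\ \ge\ 4A_4^{11}\sum_{j\ge2}(j-1)(4-j)2^{-j}\ =\ 0.$$

Both inequalities are equalities if $d=1$, and the first is strict if $d\ge2$. $\square$

By (4) and (8), both variances are positive. This completes the proof of Theorem 1.

## 3. Convex supports that are rejected with probability tending to one

The means $\theta_1$ and $\theta_2$ have the same limit $\theta$. In this section we show that they may approach it so slowly that their difference dominates the fluctuations.

**Theorem 2.** *Let $f$ be one of the following densities on the unit ball.*

*(a) $d\ge5$, and $f(x)$ is proportional to $1+\|x\|^2$.*

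*(b) $d\le4$, $0<\beta<d/4$, and $f(x)$ is proportional to*

$$2+\|x\|^{\beta(q+1)}\sin\big(\|x\|^{-q}\big),$$

*where $q$ is so large that $2\beta+d/(q+1)<d/2$. This density is $\beta$-Hölder on the ball.*

*Then $p_n\to0$ in probability for all sequences $m=m_n<n$ and $B=B_n\ge2$ with $m_n\to\infty$.*

For the proof, and for the next section, we measure roughness by

$$\omega(r)=\sup_{\|z\|\le r}\int_{S\cap(S-z)}\big(f(x+z)-f(x)\big)^2dx .$$

We have $\omega(r)\to0$ as $r\to0$. By convexity of $S$, $\omega(\ell r)\le\ell^2\omega(r)$ for positive integers $\ell$. Our lower bounds in terms of $\omega$ use one more condition, which both examples satisfy.

**Assumption 2.** The restriction of $f$ to $S$ is Lipschitz in some neighborhood of $\partial S$.

Write $u_r(x)$ for the average of a function $u$ over the ball of radius $r$ about $x$, and let $\operatorname{var}_r=(f^2)_r-f_r^2$. For $\phi\in C^2[0,C]$, with $C^2$ norm $\|\phi\|$, put

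$$\mathcal D_r(\phi)=\int g\,\big(\phi(f)-\phi(f_r)\big)=G_r(\phi)+E_r(\phi),$$

where

$$G_r(\phi)=\int g\,\big((\phi\circ f)_r-\phi(f_r)\big),\qquad E_r(\phi)=\int(g-g_r)\,\phi(f).$$

By Taylor's theorem, the integrand of $G_r(\phi)$ equals

$$\tfrac12\,g(x)\,\phi''(\zeta_x)\operatorname{var}_r(x)\tag{10}$$

for some $\zeta_x$ between the extreme values of $f$ on the ball. The following estimates are proved in the Appendix.

**Lemma 1.** *Under Assumption 1,*

$$|\mathcal D_r(\phi)|\le K\|\phi\|\big(\omega(r)+r^2\big).$$

*If Assumption 2 also holds, then for every $\epsilon>0$,*

$$|E_r(\phi)|\le\|\phi\|\big(\epsilon\,\omega(r)+K_\epsilon r^2\big),$$

*and for all small $r$,*

$$\omega(r)\le K\Big(\int g\operatorname{var}_r+\,r^2\Big).$$

To connect the lemma with the means, let $\phi_{k,a}(u)=\pi_k(au)$ for $u\ge c_0$. Extend this function to $[0,c_0]$ by its quadratic Taylor polynomial at $c_0$. Then $\|\phi_{k,a}\|\le Ke^{-\kappa a}$ and $\phi_{1,a}''\ge a^2e^{-Ca}$. With $r_m=(mv_d)^{-1/d}$, (2) and (3) give

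$$\theta-\theta_k(m)=\int_0^{mt_0}\mathcal D_{a^{1/d}r_m}(\phi_{k,a})\,da+O(e^{-\kappa m}).\tag{11}$$

**Proof of Theorem 2.** We show that there are $\gamma\in(0,1/2)$ and $\eta>0$ such that

$$\theta-\theta_1(m)\sim\eta\,m^{-\gamma},\qquad\theta-\theta_2(m)\sim(1+\gamma)\,\eta\,m^{-\gamma}.\tag{12}$$

This suffices. Indeed, since $m<n$, (12) gives $\theta_1(n)-\theta_2(m)\ge(\gamma\eta+o(1))m^{-\gamma}$. By Proposition 1 and the triangle inequality, $V_n^{(1)}-\theta_1(n)$ and $\bar V-\theta_2(m)$ are $O(m^{-1/2})$ in $L_2$, uniformly in $B$. Also, $\mathbb Es^2\le2\operatorname{Var}V_m^{(2)}=O(1/m)$. Hence $T_n\to\infty$ in probability.

*(a)* At distance more than $r$ from the boundary, $f_r-f$ is a positive constant times $r^2$. Within distance $r$ of the boundary, the lens $S\cap(2x-S)$ has thickness $O(r)$ and radius $O(\sqrt r)$. This layer therefore has $g$-mass $O(r^{(d+3)/2})=o(r^2)$, and

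$$r^{-2}\mathcal D_r(\phi)\to-\kappa\int g\,\phi'(f).$$

Take $\gamma=2/d$. As $\omega(r)=O(r^2)$, Lemma 1 allows dominated convergence in (11). It shows that $m^\gamma(\theta-\theta_k(m))$ tends to a positive constant, independent of $k$, times $-\int_0^\infty a^{1+\gamma}\pi_k'(a)\,da$. This quantity equals $\Gamma(2+\gamma)$ for $k=1$ and $(1+\gamma)\Gamma(2+\gamma)$ for $k=2$, which proves (12).

*(b)* Put $p=\beta(q+1)$ and $\gamma=(d+2p)/(d(q+1))$. Then $\gamma<1/2$ and $d\gamma<2$. With $R=\max(\|x\|,\|x'\|)$, the Hölder property follows from

$$|f(x)-f(x')|\le K\min\big(R^p,\ R^{p-q-1}\|x-x'\|\big)\le K\|x-x'\|^\beta .$$

Let $\rho=r^{1/(q+1)}$, and substitute $x=\rho y$ in $G_r(\phi)$. For fixed $y\ne0$, uniformly over $\|w\|\le1$,

$$\|x+rw\|^{-q}=\Theta-\nu\,\langle w,y/\|y\|\rangle+o(1),\qquad\Theta=\rho^{-q}\|y\|^{-q},\quad\nu=q\|y\|^{-q-1}.$$

Let $w$ be uniform on the unit ball. By symmetry, $\cos(\nu w_1)$ and $\sin(\nu w_1)$ are uncorrelated. Therefore

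$$\rho^{-2p}\operatorname{var}_r(\rho y)=\kappa\|y\|^{2p}\big(\sin^2\Theta\,\operatorname{Var}\cos(\nu w_1)+\cos^2\Theta\,\operatorname{Var}\sin(\nu w_1)\big)+o(1).$$

Points within distance $r$ of $\partial S$ contribute $O(r^2)$ to $G_r(\phi)$, by the lens estimate in (a). Elsewhere the left-hand side is at most $K\min(1,\|y\|^{2p-2q-2})$, which is integrable because $d\gamma<2$. By the Riemann–Lebesgue lemma in the variable $\|y\|^{-q}$, we may replace $\sin^2\Theta$ and $\cos^2\Theta$ by $1/2$ under the integral. Since $\rho^{d+2p}=r^{d\gamma}$ and $g(0)>0$, (10) gives

$$r^{-d\gamma}G_r(\phi)\to\kappa\,\phi''(f(0)).$$

Taking $\phi(u)=u^2$ and using Lemma 1, we get $\omega(r)=O(r^{d\gamma})$, and then $E_r(\phi)=o(r^{d\gamma})$.

Dominated convergence in (11) now shows that $m^\gamma(\theta-\theta_k(m))$ tends to a positive constant, independent of $k$, times $\int_0^\infty a^{2+\gamma}\pi_k''(a)\,da$. This integral equals $\Gamma(3+\gamma)$ for $k=1$ and $(1+\gamma)\Gamma(3+\gamma)$ for $k=2$, which proves (12). $\square$

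## 4. The smoothness needed for calibration

The examples in part (b) are instances of a general dichotomy. We take $m$ proportional to $n$, as in the simulations of Delicado, Hernández and Lugosi (2014).

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $d\le4$. Let $m=\lfloor\lambda n\rfloor$ with $0<\lambda<1$, and let $B=B_n\ge2$ be arbitrary. Then*

$$\lim_{\alpha\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\{p_n\le\alpha\}=\begin{cases}0&\text{if }\omega(r)=O(r^{d/2})\text{ as }r\to0,\\[2pt]1&\text{otherwise.}\end{cases}$$

*The first case does not require Assumption 2.*

**Remark 2.** For $d\le3$, the condition says that $f$ belongs to the Besov space $B^{d/4}_{2,\infty}(S)$. For every $d\le4$ it holds if $f$ is $(d/4)$-Hölder on $S$, so the range of $\beta$ in Theorem 2 cannot be enlarged. A two-valued density with a jump across an interior sphere has $\omega(r)$ of order $r$. It falls under the second case when $d=3$ or $4$.

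**Proof.** Lemma 1 and (11) give

$$|\theta-\theta_k(m)|\le K\big(\omega(r_m)+r_m^2\big),\qquad k=1,2.\tag{13}$$

Write $e(m)=\theta-\theta_1(m)$. By (10), $G_r(\phi_{1,a})$ is nonnegative for all $a$, and it is at least $\kappa\int g\operatorname{var}_r$ for $1\le a\le2$. Under Assumption 2, Lemma 1 with $\epsilon$ small therefore yields, for large $m$,

$$e(m)\ge\kappa\,\omega(r_m)-Kr_m^2.\tag{14}$$

Differentiating (3), we also find

$$\theta_1(m)-\theta_2(m)=-m\,e'(m),\qquad|\theta_k'(m)|\le K/m.\tag{15}$$

Let $\delta_n=\sqrt m\,(\theta_1(n)-\theta_2(m))$. As in the proof of Theorem 2,

$$T_n=\frac{\delta_n+O_P(1)}{\sqrt m\,s}.$$

By (8), $\Sigma^{22}(1)>\Sigma^{22}(\lambda)$. Apply Lemma 2 of the Appendix along subsequences on which $B$ is constant or tends to infinity. It shows that both $\sqrt m\,s$ and its reciprocal are bounded in probability.

If $\omega(r)=O(r^{d/2})$, then $\delta_n$ is bounded by (13), because $d\le4$. So $T_n$ is bounded in probability, which proves the first case.

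If $\delta_n$ is unbounded from above, then $T_n\to\infty$ in probability along a subsequence. It remains to show that an upper bound on $\delta_n$ forces $\omega(r)=O(r^{d/2})$. By (15), such a bound extends to all large real $u$ in the form

$$e(u)-e(u/\lambda)-u\,e'(u)\le Ku^{-1/2}.$$

Divide by $u$ and integrate over $[M,\infty)$. Since $e(u)\to0$, we obtain

$$e(M)+\int_M^{M/\lambda}\frac{e(u)}u\,du\le KM^{-1/2}.$$

By (14), the integral is at least $-KM^{-2/d}\ge-KM^{-1/2}$. Hence $e(M)\le KM^{-1/2}$, and (14) gives $\omega(r_M)\le KM^{-1/2}$, as required. $\square$

Just above the critical smoothness, an asymptotically exact test is available for $d\le3$. We subsample the difference of the two statistics and rescale as in Politis and Romano (1994). Let $\tilde s$ be the sample standard deviation of the values $V^{(1)}(I_b)-V^{(2)}(I_b)$, and define

$$\tilde T_n=\sqrt{\frac nm}\ \frac{V_n^{(1)}-V_n^{(2)}}{\tilde s}.$$

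**Theorem 4.** *Let $d\le3$, $m\to\infty$, $m/n\to0$ and $B\to\infty$.*

*(a) If Assumption 1 holds and $\omega(r)=o(r^{d/2})$, then $\tilde T_n\to N(0,1)$ in distribution, while the $p$-value (1) tends to $1/2$ in probability.*

*(b) Under Assumptions 1 and 2, $\tilde T_n\to N(0,1)$ only if $\omega(r)=o(r^{d/2})$.*

*(c) For every density with compact non-convex support, $\tilde T_n\to\infty$ in probability.*

**Proof.** Under Assumption 1, let $\tilde\sigma^2=\Sigma^{11}(1)-2\Sigma^{12}(1)+\Sigma^{22}(1)$, which is positive by (8). By Lemma 2, $\sqrt m\,\tilde s\to\tilde\sigma$ in probability. By Proposition 1, it follows that $\tilde T_n\to N(0,1)$ if and only if

$$\sqrt n\,\big(\theta_1(n)-\theta_2(n)\big)\to0.\tag{16}$$

If $\omega(r)=o(r^{d/2})$, then (16) follows from (13), because $d\le3$. In that case $\delta_n\to0$ as well. Moreover, $\sqrt m\,(V_n^{(1)}-\theta_1(n))\to0$ in $L_2$ because $m/n\to0$. The same holds for $\sqrt m\,(\bar V-\theta_2(m))$, because $B\to\infty$ and $\Sigma^{22}(0)=0$. Since $\sqrt m\,s\to\sigma_2$, we get $T_n\to0$ in probability. This proves (a).

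Conversely, (15) and (16) give $e'(u)=o(u^{-3/2})$, and hence $e(u)=o(u^{-1/2})$. Now (14) proves (b).

For (c), $U_n^{(1)}$ is at least the ordinary $U$-statistic with kernel $\operatorname{dist}((x+y)/2,S)^d$. This kernel is continuous and positive at some point of $S\times S$, so it has positive mean. On the other hand, $D_1(M_{12})$ and $D_2(M_{12})$ both converge boundedly to $\operatorname{dist}(M_{12},S)$, so $\mathbb EU_n^{(2)}\to0$. As $\tilde s\le Km$, we have $\tilde T_n\ge\kappa(n/m)^{3/2}$ with probability tending to one. $\square$

## 5. The power of an exactly calibrated rule

We finally ask what $U_n^{(1)}$ could achieve if its null quantiles were known. Let $f$ satisfy Assumption 1. Let $H_n$ be open balls centered at a fixed interior point of $S$, with $w_n=\mu(H_n)\to0$. Let $\mu_n$ be $\mu$ conditioned on the complement of $H_n$.

**Theorem 5.** *If $w_n=o(n^{-3/4})$, then*

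$$\sup_\tau\big|\mathbb P_{\mu_n}\{U_n^{(1)}>\tau\}-\mathbb P_\mu\{U_n^{(1)}>\tau\}\big|\to0 .$$

*If $n^{3/4}w_n\to\infty$, and $\tau_n$ is the $(1-\alpha)$-quantile of $U_n^{(1)}$ under $\mu$ for a fixed $\alpha\in(0,1)$, then $\mathbb P_{\mu_n}\{U_n^{(1)}>\tau_n\}\to1$.*

For comparison, under $\mu$ the largest empty ball in $S$ has probability content $O_P(\log n/n)$. So the largest empty ball reveals much smaller holes.

**Proof.** Write $w=w_n$. Obtain a sample $(X_i')$ from $\mu_n$ by replacing each $X_i\in H_n$ with an independent draw from $\mu_n$. Primes refer to the new sample. Let $\xi=nv_dD_1(M_{12})^d$, which is the integral over $a$ of the indicator that $Q(M_{12},a/n)$ is empty.

By (2), a ball $Q(x,a/n)$ with $x\in S$ and $a\le nt_0$ misses $X_3,\dots,X_n$ with probability at most $e^{-c_0a/2}$. It misses $X_3',\dots,X_n'$ with probability at most $\min(1,e^{-(c_0a-nw)/2})$. Hence the event that $X_1$ or $X_2$ is replaced contributes at most $Kw$ to $\mathbb E\xi$, and at most $Kw(1+nw)$ to $\mathbb E\xi'$.

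Suppose that neither is replaced. If the ball is empty for the first sample only, then it contains a replacement point. This has probability at most $Kwa\,e^{-c_0a/2}$. If it is empty for the second sample only, then it meets $H_n$, which confines its center to a set of volume $K(w+a/n)$. Integrating over the center and over $a$ gives

$$\mathbb E(\xi-\xi')_+\le Kw,\qquad\mathbb E(\xi'-\xi)_+\le K(1+nw)^2/n.\tag{17}$$

If $w=o(n^{-3/4})$, the two values of $V_n^{(1)}$ thus differ by $o(n^{-1/2})$ in $L_1$. The first assertion follows from Theorem 1.

For the second, let $H^-$ be the ball concentric with $H_n$ with half its radius. If $M_{12}'\in H^-$, then $\xi'\ge\kappa nw$. So

$$\xi'-\xi\ge(\kappa nw-\xi)\,\mathbb 1\{M'_{12}\in H^-\}-(\xi-\xi')_+ .$$

The proportion of pairs with $M'_{ij}\in H^-$ has mean at least $\kappa w$ and variance $O(w^2/n+w/n^2)=o(w^2)$. The subtracted terms have expectation $O(w)$, by (2) and (17). Averaging over pairs, we find that the replacement increases $V_n^{(1)}$ by at least $\kappa nw^2$, with probability tending to one. Since $n^{3/2}w^2\to\infty$, Theorem 1 finishes the proof. $\square$

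## 6. Conclusions

The consistency theorem for the midpoint rule does not extend to the proposed subsampling calibration. Under the assumptions of that theorem, the statistic and its companion have the same asymptotic null variance only on the line. In every dimension, there is a density on the ball whose support is rejected with probability tending to one.

For $d\le3$, a modified test has asymptotically exact level when $\omega(r)=o(r^{d/2})$. Among densities that are Lipschitz near the boundary, this condition is also necessary for that test. All these results are asymptotic, and they do not say at which sample sizes the failures become visible.

## Appendix

### Proof of Lemma 1

For $x\in S$, the set $S\cap(2x-S)$ lies in a slab of width $2\operatorname{dist}(x,\partial S)$. Hence $g(x)\le K\operatorname{dist}(x,\partial S)$, and the points within distance $r$ of $\partial S$ have $g$-mass at most $Kr^2$. At the other points, we bound $\operatorname{var}_r(x)$ by the average of $(f(x+z)-f(x))^2$ over $\|z\|\le r$. By (10),

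$$|G_r(\phi)|\le K\|\phi\|\big(\omega(r)+r^2\big).$$

Write $\nabla_zu=u(\cdot+z)-u$. Then

$$2g(x)-g(x+z)-g(x-z)=2^d\,(\nabla_{2z}f*\nabla_{-2z}f)(2x),\tag{18}$$

and $g-g_r$ is half the average of this expression over $\|z\|\le r$. For such $z$ we have $\|\nabla_{2z}f\|_1\le K(\sqrt{\omega(r)}+r)$. It follows that $\|g-g_r\|_1\le K(\omega(r)+r^2)$, which proves the first assertion.

Under Assumption 2, use a smooth cutoff supported in the interior of $S$ to write $f=f^0+f^1$. Here $f^1$ is $f$ times the cutoff, and $f^0$ is Lipschitz on $S$. For $\|z\|\le r$,

$$\|\nabla_{2z}f^0\|_1\le Kr,\qquad\|\nabla_{2z}f^1\|_2^2\le K\big(\omega(r)+r^2\big).$$

The terms of (18) that involve $f^0$ contribute at most $K\|\phi\|\,r(\sqrt{\omega(r)}+r)$ to $E_r(\phi)$. This is of the required form.

What remains is $\int(g^1-g_r^1)\phi(f)$, where $g^1(x)=2^d(f^1*f^1)(2x)$. By (18) and the Cauchy–Schwarz inequality, $\|g^1-g_r^1\|_\infty\le K(\omega(r)+r^2)$. Choose a smooth, compactly supported $\tilde f$ with values in $[0,C]$ and $\|f-\tilde f\|_1\le\epsilon$. Replacing $\phi(f)$ by $\phi(\tilde f)$ costs at most $K\epsilon\|\phi\|(\omega(r)+r^2)$. By Taylor's theorem,

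$$\Big|\int(g^1-g_r^1)\,\phi(\tilde f)\Big|=\Big|\int g^1\big(\phi\circ\tilde f-(\phi\circ\tilde f)_r\big)\Big|\le K_\epsilon\|\phi\|r^2 .$$

This proves the second assertion.

For the third, let $S_\delta$ be the set of points of $S$ at distance at least $\delta$ from $\partial S$. Choose $\delta$ so that $f$ is Lipschitz on $S\setminus S_{3\delta}$. For $r<\delta$ and $\|z\|\le r/2$,

$$\int_{\|y-x\|\le r/2}(\nabla_zf(y))^2\,dy\le4v_dr^d\operatorname{var}_r(x).$$

Integrating over $x\in S_\delta$, where $g\ge\kappa$, gives $\int_{S_{2\delta}}(\nabla_zf)^2\le K\int g\operatorname{var}_r$. The rest of $S\cap(S-z)$ contributes at most $Kr^2$. Since $\omega(r)\le4\omega(r/2)$, the proof is complete. $\square$

### The sample variance of the subsamples

**Lemma 2.** *Suppose that Assumption 1 holds, $m\to\infty$ and $m/n\to\lambda$. For fixed $c_1,c_2$, let $s_B^2$ be the sample variance of the values $c_1V^{(1)}(I_b)+c_2V^{(2)}(I_b)$, $b\le B$, and put*

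$$\varsigma^2=\sum_{k,l}c_kc_l\big(\Sigma^{kl}(1)-\Sigma^{kl}(\lambda)\big).$$

*If $B\ge2$ is fixed, then $ms_B^2\to\varsigma^2\chi^2_{B-1}/(B-1)$ in distribution. If $B\to\infty$, then $ms_B^2\to\varsigma^2$ in $L_1$.*

**Proof.** The first assertion follows from Proposition 1, because the limiting Gaussian variables are exchangeable. The convergence of second moments makes $ms_B^2$ uniformly integrable for fixed $B$.

For $B\ge B_0$, $s_B^2$ is the average of the sample variances over all choices of $B_0$ of the subsamples. Hence

$$\limsup_{n\to\infty}\mathbb E|ms_B^2-\varsigma^2|\le\varsigma^2\,\mathbb E\Big|\frac{\chi^2_{B_0-1}}{B_0-1}-1\Big|.$$

The right-hand side tends to zero as $B_0\to\infty$. $\square$
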